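\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\so}{\mathfrak{so}(d)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{MAP Estimators of Non-Gradient Diffusions\\ and Their Dependence on the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
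\maketitle

\begin{abstract}
We consider \emph{maximum a posteriori} (MAP) estimators, defined through small balls, for a diffusion in $\R^d$, $d\ge2$, with additive noise. The drift has bounded derivatives of orders one to three, and the negative log-likelihood is continuous and bounded below. We show that the MAP estimators are the same for all norms equivalent to the supremum norm if and only if the curl of the drift is constant. For every other drift there is an equivalent norm for which neither a MAP estimator nor an Onsager-Machlup functional exists. If the curl has non-zero derivative at the starting point and the likelihood is differentiable, this norm can be taken within any factor $1+\eps$ of the supremum norm. We also give explicit drifts in $\R^4$ such that, with finitely many noisy point observations, every piecewise $C^2$ path satisfying the natural jump and end conditions is the unique MAP estimator for some equivalent norm. The proofs rest on a construction of equivalent norms whose small balls force Brownian motion to accumulate L\'evy area at any prescribed bounded rate.
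\end{abstract}

\section{Introduction}

This article is about the most likely path of a diffusion, and about how far this path is determined by the law of the process. We work on the space $X$ of continuous paths $u\colon[0,1]\to\R^d$ with $u(0)=0$, and with probability measures that have a density with respect to Wiener measure $\mu_0$:
\begin{equation}\label{e:density}
 \frac{d\mu}{d\mu_0}(u)\propto\exp\bigl(-\Psi(u)\bigr).
\end{equation}
Dashti, Law, Stuart and Voss \cite{DLSV} call $z$ a MAP estimator if small balls centred at $z$ have asymptotically the largest possible mass. This definition refers to a norm. For a uniformly continuous density on $\R^n$ the choice of norm is immaterial, because the volume of the ball cancels. The central result of \cite{DLSV}, whose proof was completed and extended in \cite{Kre,KW,Lam}, leads to the same conclusion for \eqref{e:density} when $\Psi$ is continuous and bounded below. In that case MAP estimators exist and are the minimisers of $\Psi+\frac12\|\cdot\|_E^2$, where $E$ is the Cameron-Martin space. Passing to an equivalent norm on $X$ changes nothing.

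In \cite{DLSV} the theory is applied to solutions of
\begin{equation}\label{e:sde}
 du=f(u)\,dt+dW,\qquad u(0)=0,
\end{equation}
in the scalar case. There $f$ is a gradient, It\^o's formula removes the stochastic integral from the Girsanov density, and $\Psi$ is continuous. One might expect the restriction to be a matter of convenience. Indeed, in every dimension the Onsager-Machlup functional of \eqref{e:sde} for the supremum norm is
\[
 \int_0^1\Bigl(\tfrac12|\dot z-f(z)|^2+\tfrac12\dv f(z)\Bigr)dt,
\]
and the same functional is obtained for many norms that are not even equivalent to the supremum norm.

Our results determine where this independence of the norm ends. A norm can favour one sense of rotation. Brownian motion conditioned to lie in a small ball of such a norm then makes small, fast loops, and their total area does not vanish with the radius. If $a(t)$ is the limiting rate at which area accumulates, the Onsager-Machlup functional acquires the term
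\[
 \int_0^1\sum_{i<j}a_{ij}(t)\,(\partial_jf_i-\partial_if_j)(z(t))\,dt;
\]
see Theorem~\ref{t:OM}. Our main construction, Theorem~\ref{t:norms}, shows that \emph{every} bounded measurable $a$ arises from a norm equivalent to the supremum norm. It also produces norms arbitrarily close to the supremum norm for which $a\ne0$, and others for which the sense of rotation alternates as the radius shrinks. The norms are simple. In the plane, with $\zeta=u_1+iu_2$ and suitable $0<\eps_2\ll\eps_1\ll1$, one of them is given by
\[
 N(u)^2=\|u\|_\infty^2+\sum_{k\in\mathbb Z}(\eps_1+\eps_2\sgn k)\,|\hat\zeta(k)|^2 .
\]

We draw three consequences, under the regularity conditions of Assumption~\ref{a:main}. By Theorem~\ref{t:dichotomy}, MAP estimators exist for all equivalent norms, or agree for all equivalent norms, exactly when the curl of $f$ is constant. By Theorem~\ref{t:small}, a change of the supremum norm by a factor of at most $1+\eps$ can move the MAP estimator or destroy it; the planar shear flow $f(x)=(0,\cos x_1)$ is an example. Theorem~\ref{t:every} concerns a smoothing problem in $\R^4$, for an arbitrarily small non-gradient perturbation of a gradient drift. There every piecewise $C^2$ path that satisfies the jump and end conditions of the Euler-Lagrange equation is the unique MAP estimator for some equivalent norm. These paths are dense in $X$.

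The remaining sections are arranged as follows:
\begin{itemize}
\item section~\ref{s:setup} contains the assumptions and the published results that we use;
\item section~\ref{s:MAP} describes the MAP estimators for an arbitrary equivalent norm in terms of L\'evy area;
\item section~\ref{s:norms} constructs norms with prescribed area;
\item section~\ref{s:appl} gives the consequences for conditioned diffusions.
\end{itemize}

We end the introduction by discussing earlier work. The classical functional is derived for the supremum norm in \cite[Section VI.9]{IW}. Shepp and Zeitouni \cite{SZ}, Capitaine \cite{Cap95,Cap00} and Lyons and Zeitouni \cite{LZ} obtained it for wide classes of norms, including $L^p$, H\"older and Sobolev norms. These examples are invariant under reflection of each coordinate, and for such norms the mean area is zero. The proof of Theorem~\ref{t:OM} uses the same Girsanov and Taylor expansion as those papers. To control all centres at once it uses the element of least Cameron-Martin norm in a ball, as in \cite[Proposition 11.19]{GV} and \cite{Lam}.

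The closest precedent for our mechanism is due to Sugita \cite{Sug}. He showed that the values naturally assigned to L\'evy's area on $E$ differ between the topologies that measurable norms induce on Wiener space. Here the topology is fixed, the area is prescribed as a function of time, and the conclusions concern most likely paths. Area corrections are also familiar from smooth approximations of Brownian motion \cite[Section VI.7]{IW}, \cite{FGL}.

In the theory of modes, dependence on an equivalent metric is known for a specially constructed measure \cite[Example 5.6]{LieS}, \cite[Example B.4]{AKLS}. Measures whose ball masses oscillate, so that modes fail to exist, are built in \cite{LamS,KLS}. We are not aware of an earlier example in which the most likely path of a diffusion with additive noise changes, or ceases to exist, under an equivalent norm. Finally, section~\ref{s:norms} borrows two standard ideas from statistical mechanics: existence of the pressure by approximate additivity, and equivalence of ensembles.

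\section{Set-up}\label{s:setup}

Throughout, $d\ge2$. We write $\|u\|_\infty=\max_t|u(t)|$ with the Euclidean norm on $\R^d$, and $T_\delta=\{\|u\|_\infty<\delta\}$. An \emph{equivalent norm} is a norm on $X$ equivalent to $\|\cdot\|_\infty$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The Cameron-Martin space is $E=X\cap H^1$, with $\|v\|_E=\|\dot v\|_2$. For matrices, $|A|$ is the operator norm and $A:B=\sum A_{ij}B_{ij}$; the latter product is used to define $\|\cdot\|_2$ for matrix-valued functions. The space of antisymmetric matrices is $\so$.

Let $\nu$ be the law of the solution of \eqref{e:sde}. The measure of interest is
\[
 \mu(du)=Z^{-1}e^{-\Phi(u)}\,\nu(du),
\]
where $Z$ is the normalising constant. The following is assumed in all results.

\begin{assumption}\label{a:main}
\hfill
\begin{itemize}
\item[(i)] $f\in C^3(\R^d;\R^d)$, and its derivatives of orders one, two and three are bounded.
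\item[(ii)] $\Phi\colon X\to\R$ is continuous and bounded below.
\end{itemize}
\end{assumption}

The function $\Phi$ is the negative log-likelihood of the data, and $\Phi=0$ is allowed. Other starting points, time horizons and constant noise levels reduce to \eqref{e:sde} by rescaling.

Put $(Df)_{ij}=\partial_jf_i$, and call $\omega_{ij}=\partial_jf_i-\partial_if_j$ the \emph{curl} of $f$. For $a\in L^2([0,1];\so)$ and $z\in E$ define
\begin{equation}\label{e:Ia}
 I_a(z)=\Phi(z)+\int_0^1\Bigl(\tfrac12|\dot z-f(z)|^2+\tfrac12\dv f(z)+a(t):Df(z)\Bigr)dt,
\end{equation}
and set $I_a=+\infty$ on $X\setminus E$. Note that $a:Df=\sum_{i<j}a_{ij}\omega_{ij}$. Gronwall's inequality gives
\begin{equation}\label{e:coercive}
 \|z\|_E\le C\bigl(1+\|\dot z-f(z)\|_2\bigr).
\end{equation}
Thus $I_a$ is coercive on $E$. It is also weakly lower semicontinuous, since $E$ embeds compactly in $X$, and so it has a minimiser.

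We use five published results. In them $\Ent$ denotes relative entropy, and $\gamma$ is a centred Gaussian measure on $X$, equivalent to $\mu_0$, with Cameron-Martin norm $\|\cdot\|_\gamma$.

\begin{itemize}
\item[(F1)] The measure $\gamma$ is log-concave. If $B$ is open, convex and symmetric, then $\gamma(x+B)\le\gamma(B)$ for all $x$, and $\gamma(B)$ does not decrease when the covariance decreases (Anderson's inequalities) \cite{Bog}. Moreover $\delta^2\log\mu_0(T_\delta)\to-\lambda$ as $\delta\to0$, with $\lambda=\lambda(d)\in(0,\infty)$ \cite[Section VI.8]{IW}.

\item[(F2)] If $\Ent(\rho|\mu_0)<\infty$, there is an adapted process $b$ such that $u-\int_0^\cdot b\,dt$ is a Brownian motion under $\rho$ and $\bbE_\rho\|b\|_2^2=2\Ent(\rho|\mu_0)$ \cite{Fol}.

\item[(F3)] If $\Ent(\rho|\gamma)<\infty$, there is a coupling $(u,u')$ of $\gamma$ and $\rho$ with $\bbE\|u-u'\|_\gamma^2\le2\Ent(\rho|\gamma)$ \cite{Tal,FU}.

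\item[(F4)] Let $B$ be an open ball about $0$ for an equivalent norm, and $\rho=\gamma(\cdot\,|B)$. Let $Y\colon X\to\R$ be continuous, bounded on $B$, and $\ell$-Lipschitz on $B\cap E$ for $\|\cdot\|_\gamma$. Then
\[
 \bbE_\rho e^{t(Y-\bbE_\rho Y)}\le e^{t^2\ell^2/2}\quad(t\in\R),
 \qquad\text{and hence}\qquad\Var_\rho Y\le\ell^2 .
\]
For a standard Gaussian on $\R^n$ conditioned on a convex set, this is the usual consequence of the logarithmic Sobolev inequality in \cite{BL}. The statement above follows by dominated convergence, because the partial sums of a Karhunen-Lo\`eve expansion converge almost surely in $X$ and $\gamma(\partial B)=0$.

\item[(F5)] Let $k(x,y)$ be the time-one transition density of Brownian motion killed on leaving the unit ball of $\R^d$, and let $\varphi>0$ be the first Dirichlet eigenfunction of that ball. Then $c\,\varphi(x)\varphi(y)\le k(x,y)\le C\varphi(x)\varphi(y)$ for constants $c,C>0$ \cite{DS}.
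\end{itemize}

\section{MAP estimators and the area of a norm}\label{s:MAP}

In this section we attach a set of area rates to each equivalent norm. Theorem~\ref{t:OM} and Corollary~\ref{c:MAP} show that this set determines the MAP estimators.

Fix an equivalent norm $N$. Let $B^\delta(z)$ be its open ball of radius $\delta$ about $z$, and put
\[
 J^\delta(z)=\mu(B^\delta(z)),\qquad p_\delta=\mu_0(B^\delta(0)),\qquad\rho_\delta=\mu_0(\cdot\,|B^\delta(0)).
\]

\begin{definition}
A point $z\in X$ is a \emph{MAP estimator} for $N$ if $J^\delta(z)/\sup_XJ^\delta\to1$ as $\delta\to0$ \cite{DLSV}. It is a \emph{weak MAP estimator} if $\limsup_{\delta\to0}J^\delta(z')/J^\delta(z)\le1$ for every $z'\in X$ \cite{HB,AKLS}. A function $I\colon E\to\R$ is an \emph{Onsager-Machlup functional} if $J^\delta(z)/J^\delta(z')\to e^{I(z')-I(z)}$ for all $z,z'\in E$.
\end{definition}

For a deterministic matrix-valued function $G$ we consider an It\^o integral and a continuous approximation to it:
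\[
 Q_G(u)=\int_0^1G(t)u(t)\cdot du(t),\qquad
 F_{G,h}(u)=\frac1h\int_0^{1-h}G(t)u(t)\cdot\bigl(u(t+h)-u(t)\bigr)dt .
\]
When $G\in C_c^1(0,1)$ we always take $h$ so small that $G$ is supported in $[h,1-h]$. Then, if $v=u-u'\in E$,
\begin{equation}\label{e:lip}
 |F_{G,h}(u)-F_{G,h}(u')|\le C\|G\|_{C^1}\bigl(\|u\|_2+\|u'\|_2\bigr)\|v\|_E,
\end{equation}
uniformly in $h$. To see this, write the difference as $\int Gu\cdot D_hv+\int Gv\cdot D_hu'$, where $D_h$ is the difference quotient, and move $D_h$ onto $Gv$ in the second integral.

Call a probability measure $\rho$ on $X$ \emph{$(\delta,K)$-confined} if $\Ent(\rho|\mu_0)\le K\delta^{-2}$ and $\|u\|_\infty\le K\delta$ almost surely. By (F1), $\rho_\delta$ is $(\delta,K)$-confined for small $\delta$, with $K$ independent of $\delta$.

\begin{lemma}\label{l:confined}
There are $c,C,\delta_0>0$, depending only on $K$ and $d$, such that the following hold whenever $\rho$ is $(\delta,K)$-confined, $\delta<\delta_0$, $0<\eta\le1$ and $h=\eta\delta^2$.
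\begin{itemize}
\item[(i)] $\bbE_\rho|\int_0^1g\cdot du|\le C\delta^{-1}(\bbE_\rho\|g\|_2^2)^{1/2}$ for progressively measurable $g$. In particular $\bbE_\rho|Q_G|\le C\|G\|_2$.
\item[(ii)] $\bbE_\rho\int_0^{1-h}|u(t+h)-u(t)|^2dt\le Ch$.
\item[(iii)] $\bbE_\rho\|u_1\|_2^2\ge c\delta^2$.
\item[(iv)] $\bbE_\rho|Q_G-F_{G,h}|\le C\|G\|_{C^1}\sqrt\eta$ for $G\in C_c^1(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F2), $du=b\,dt+dW$ with $\bbE_\rho\|b\|_2^2\le2K\delta^{-2}$. The It\^o isometry and the Cauchy-Schwarz inequality give (i), and they bound the left side of (ii) by $2dh+2h^2\bbE_\rho\|b\|_2^2$. Part (iii) follows from
\[
 K^2\delta^2\ge\bbE_\rho u_1(1)^2=1+2\bbE_\rho\langle u_1,b_1\rangle .
\]
For (iv), extend $g=Gu$ by zero. The stochastic Fubini theorem gives $F_{G,h}=\int_0^1\bar g\cdot du$, where $\bar g(s)=h^{-1}\int_{s-h}^sg\,dt$. By (ii), $\bbE_\rho\|g-\bar g\|_2^2\le C\|G\|_{C^1}^2h$. Now apply (i).
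\end{proof}

By (i) there is a unique $a^\rho\in L^2([0,1];\so)$ such that
\begin{equation}\label{e:area}
 \bbE_\rho Q_\Theta=-\int_0^1\Theta:a^\rho\,dt\qquad\text{for all }\Theta\in L^2([0,1];\so),
\end{equation}
and $\|a^\rho\|_2\le C$. Equivalently, $\int_0^ta^\rho_{ij}\,ds$ is the mean L\'evy area $\frac12\bbE_\rho\int_0^t(u_i\,du_j-u_j\,du_i)$. We write $a_\delta=a^{\rho_\delta}$ and define
\[
 \cA(N)=\{\text{weak limit points of $a_\delta$ in $L^2$ as $\delta\to0$}\}.
\]
This set is non-empty, does not involve $f$ or $\Phi$, and is unchanged if $N$ is multiplied by a constant. Reflecting one coordinate at a time shows that $\cA(\|\cdot\|_\infty)=\{0\}$.

\begin{theorem}\label{t:OM}
Let $\delta_n\to0$ and $a_{\delta_n}\rightharpoonup a$. Then
\[
 \frac{ZJ^{\delta_n}(z)}{p_{\delta_n}}\to e^{-I_a(z)}\quad\text{for every }z\in X,
 \qquad\text{and}\qquad
 \frac{Z\sup_XJ^{\delta_n}}{p_{\delta_n}}\to e^{-\min I_a}.
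\]
\end{theorem}

We first prove a lemma on exponential moments. Let $\delta_n$ and $a$ be as in the theorem, and put $\mathcal L(G)=-\int_0^1G:(\frac12\mathrm{Id}+a)\,dt$.

\begin{lemma}\label{l:exp}
\hfill
\begin{itemize}
\item[(i)] Let $\delta$ be small and let $D$ be a ball of radius $\delta$. If $g$ is continuous and adapted, with $\|g\|_2\le M$ on $D$, then
\[
 \int_D\exp\Bigl(\int_0^1g\cdot dw\Bigr)\mu_0(dw)\le p_\delta\exp\bigl(CM/\delta+M^2/2\bigr),
\]
where $C$ depends only on $N$.
\item[(ii)] Let the continuous functions $G_n$ converge uniformly to $G$, and let $D_n=B^{\delta_n}(x_n)$ with $N(x_n)\le\delta_n$. Then
\[
 \bbE_{\rho_{\delta_n}}|Q_{G_n}-\mathcal L(G)|\to0,\qquad
 \limsup_n\frac1{p_{\delta_n}}\int_{D_n}e^{Q_{G_n}}d\mu_0\le e^{\mathcal L(G)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) A stochastic exponential has mean at most one, so $\int_De^{r\int g\cdot dw}d\mu_0\le e^{r^2M^2/2}$. Since $\mu_0(D)\le p_\delta$, H\"older's inequality bounds our integral by $p_\delta^{1-1/r}e^{rM^2/2}$ for every $r>1$. Take $r=1+(M\delta)^{-1}$ and use $p_\delta\ge e^{-K/\delta^2}$.

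(ii) By Lemma~\ref{l:confined}(i), it is enough to prove the first claim when $G_n=G\in C^1_c(0,1)$. If $G$ is symmetric, It\^o's formula gives $2Q_G=-\int\operatorname{tr}G\,dt-\langle\dot Gu,u\rangle$, and the claim follows. If $G$ is antisymmetric, the mean of $Q_G$ converges to $\mathcal L(G)$ by \eqref{e:area}. By \eqref{e:lip} and (F4), $\Var_{\rho_\delta}F_{G,h}\le C\delta^2$ uniformly in $h$. Letting $h\to0$ and using Lemma~\ref{l:confined}(iv), we find $\bbE_{\rho_\delta}|Q_G-\bbE_{\rho_\delta}Q_G|\le C\delta$. This proves the first claim.

By (i), $\bbE_{\rho_{\delta_n}}e^{2Q_{G_n}}$ is bounded. Uniform integrability therefore gives $\bbE_{\rho_{\delta_n}}e^{Q_{G_n}}\to e^{\mathcal L(G)}$. The measure $\exp(Q_{G_n}-\frac12\|G_nw\|_2^2)\mu_0(dw)$ is the law of the solution of $dw=G_nw\,dt+dW$, so it is centred Gaussian. Anderson's inequality for this measure yields
\[
 \int_{D_n}e^{Q_{G_n}}d\mu_0\le e^{C\delta_n^2}\int_{B^{\delta_n}(0)}e^{Q_{G_n}}d\mu_0,
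\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:OM}]
Let $v\in E$ and let $D\subset B^{2\delta}(0)$ be a Borel set. Girsanov's theorem for $w=u-v$ gives $Z\mu(v+D)=\int_De^{\mathcal E}d\mu_0$, where
\[
 \mathcal E(w)=-\Phi(v+w)+\int_0^1\bigl(f(v+w)-\dot v\bigr)\cdot dw-\tfrac12\|f(v+w)-\dot v\|_2^2 .
\]
Put $G=Df(v)$ and $R=\int_0^1(f(v+w)-f(v)-Gw)\cdot dw$. On $D$ the integrand of $R$ is bounded by $C\delta^2$. Integrating $\int f(v)\cdot dw$ by parts, we obtain on $D$
\begin{equation}\label{e:expand}
 \mathcal E=-\Phi(v+w)-\tfrac12\|\dot v-f(v)\|_2^2-\int_0^1\dot v\cdot dw+Q_G+R+O\bigl(\delta(1+\|v\|_E)\bigr),
\end{equation}
with constants independent of $v$.

1) Let $z\in E$. Take $v=z$ and $D=B^{\delta_n}(0)$, and apply Jensen's inequality under $\rho_{\delta_n}$. The term $\int\dot z\cdot dw$ has mean zero by symmetry, and $R$ has mean $O(\delta_n)$ by Lemma~\ref{l:confined}(i). With Lemma~\ref{l:exp}(ii) this gives
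\[
 \liminf_nZJ^{\delta_n}(z)/p_{\delta_n}\ge e^{-I_a(z)} .
\]

2) Let $z_n\in X$ be arbitrary. Let $v_n$ be the element of least $E$-norm in the closure of $B^{\delta_n}(z_n)$, and put $D_n=B^{\delta_n}(z_n-v_n)$. By convexity, $\langle v_n,w\rangle_E\ge0$ for $w\in D_n\cap E$. Since $D_n$ is open, approximation of $w$ by its Karhunen-Lo\`eve sums shows that $\int\dot v_n\cdot dw\ge0$ almost everywhere on $D_n$. We may therefore drop this term from \eqref{e:expand} when seeking an upper bound. With $G_n=Df(v_n)$, the Cauchy-Schwarz inequality and Lemma~\ref{l:exp}(i) give
\begin{equation}\label{e:CS}
 \frac1{p_{\delta_n}}\int_{D_n}e^{Q_{G_n}+R}d\mu_0
 \le e^{C\delta_n}\Bigl(\frac1{p_{\delta_n}}\int_{D_n}e^{2Q_{G_n}}d\mu_0\Bigr)^{1/2}\le C .
\end{equation}
Along a subsequence on which $\|v_n\|_E\to\infty$, it follows from \eqref{e:coercive} and the lower bound on $\Phi$ that $J^{\delta_n}(z_n)/p_{\delta_n}\to0$. Along a subsequence on which $v_n\rightharpoonup v$ in $E$, both $v_n$ and $z_n$ converge uniformly to $v$. Then \eqref{e:CS}, Lemma~\ref{l:exp}(ii) applied to $2G_n$, and weak lower semicontinuity give
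\[
 \limsup_nZJ^{\delta_n}(z_n)/p_{\delta_n}\le e^{-I_a(v)} .
\]
Every subsequence has a further subsequence of one of these two kinds.

Taking $z_n=z$ and using 1) proves the first assertion; if $z\notin E$, only the first kind of subsequence can occur. Taking $z_n$ with $J^{\delta_n}(z_n)/\sup_XJ^{\delta_n}\to1$, and applying 1) to a minimiser of $I_a$, proves the second.
\end{proof}

\begin{corollary}\label{c:MAP}
The MAP estimators for $N$ and the weak MAP estimators for $N$ both coincide with the points that minimise $I_a$ for every $a\in\cA(N)$. An Onsager-Machlup functional exists if and only if the functionals $I_a$, $a\in\cA(N)$, differ by constants on $E$, and then each of them is one.
\end{corollary}

\begin{proof}
Every null sequence of radii has a subsequence along which $a_\delta$ converges weakly, and every element of $\cA(N)$ arises in this way. Apply Theorem~\ref{t:OM} along these subsequences.
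\end{proof}

\section{Norms with Prescribed Area}\label{s:norms}

We now show that the area of an equivalent norm can be chosen freely. Let $\cJ\in\so$ be the generator of rotations in the first two coordinates, so that $\cJ x=(-x_2,x_1,0,\dots,0)$.

\begin{theorem}\label{t:norms}
\hfill
\begin{itemize}
\item[(i)] For every bounded measurable $a\colon[0,1]\to\so$ there is an equivalent norm $N$ with $\cA(N)=\{a\}$.
\item[(ii)] There are arbitrarily large $\tau$ for which some equivalent norm $N$ satisfies $\{\tau\cJ,-\tau\cJ\}\subset\cA(N)$.
\item[(iii)] For every $\eps>0$ there are $\tau>0$ and norms $N_1,N_2$ with $\|\cdot\|_\infty\le N_1,N_2\le(1+\eps)\|\cdot\|_\infty$ such that $\cA(N_1)=\{\tau\cJ\}$ and $\{\tau\cJ,-\tau\cJ\}\subset\cA(N_2)$.
\end{itemize}
\end{theorem}

The norms combine $\|\cdot\|_\infty$ with a quadratic form $q$ built from the Hilbert transform. In subsection~\ref{ss:weight} we use $q$ as a weight on the tube $T_\delta$ and show that the area has a limit. In subsections~\ref{ss:large} and~\ref{ss:small} we estimate this limit for large and small weights. In subsection~\ref{ss:ensembles} we replace the weight by a constraint and prove the theorem.

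\subsection{Weighted Tubes}\label{ss:weight}

For a continuous quadratic form $q$ on $L^2$ define the pressure
\[
 P_\delta(q)=\delta^2\log\int_{T_\delta}e^{-q(u)/(2\delta^4)}\mu_0(du).
\]
Suppose that $m_0\|u\|_2^2\le q(u)\le2m\|u\|_2^2$ with $m_0>0$. The probability measure $\gamma_\delta^q\propto e^{-q/(2\delta^4)}\mu_0$ is centred Gaussian, with squared Cameron-Martin norm $\|v\|_E^2+\delta^{-4}q(v)$. Put
\[
 \pi_\delta^q=\gamma_\delta^q(\cdot\,|T_\delta).
\]
Its density with respect to $\mu_0$ is at most $e^{m/\delta^2}/\mu_0(T_\delta)$. Hence it is $(\delta,K)$-confined for small $\delta$, with $K=K(m,d)$. By (F4),
\begin{equation}\label{e:var}
 \Var_{\pi_\delta^q}Y\le\ell^2\delta^4/m_0\qquad\text{if $Y$ is $\ell$-Lipschitz on $T_\delta$ for }\|\cdot\|_2 .
\end{equation}
A quadratic form $q_1$ with $|q_1(u)|\le M\|u\|_2^2$ is $2M\delta$-Lipschitz on $T_\delta$. Therefore, at $t=0$,
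\begin{equation}\label{e:deriv}
 \frac d{dt}P_\delta(q+tq_1)=-\frac{\bbE_{\pi_\delta^q}q_1}{2\delta^2},\qquad
 0\le\frac{d^2}{dt^2}P_\delta(q+tq_1)=\frac{\Var_{\pi_\delta^q}q_1}{4\delta^6}\le\frac{M^2}{m_0}.
\end{equation}

Let $\hat u(k)=\int_0^1u(t)e^{-2\pi ikt}dt$. For an odd function $\sigma\colon\mathbb Z\to[-1,1]$, let $H_\sigma$ be the contraction of $L^2$ with Fourier multiplier $-i\sigma(k)$. The choice $\sigma=\sgn$ gives the periodic Hilbert transform. For $m>0$ and measurable $S\colon[0,1]\to\so$ with $\sup|S|<m$, define
\begin{equation}\label{e:q}
 q_{m,S}(u)=m\|u\|_2^2+\langle Su,H_\sigma u\rangle .
\end{equation}

Call a null sequence $(\delta_n)$ \emph{admissible for $\sigma$} if, for each $R>1$ and all large $n$, we have $\sigma(k)=\sgn k$ whenever $R^{-1}\le|k|\delta_n^2\le R$. Constant multiples of admissible sequences are admissible, and every null sequence is admissible for $\sgn$. \emph{In Lemmas~\ref{l:pressure}--\ref{l:ensembles}, $\delta\to0$ along an admissible sequence. The limits obtained depend neither on $\sigma$ nor on the sequence.}

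To detect the area we add a further term to \eqref{e:q}. For antisymmetric $\Theta$, $0<\eta\le1$ and $h=\eta\delta^2$, put
\[
 \tilde q=q_{m,S}+hF_{\Theta,h},\qquad\text{where}\quad hF_{\Theta,h}(u)=\int_0^{1-h}\Theta(t)u(t)\cdot u(t+h)\,dt .
\]

\begin{lemma}\label{l:pressure}
For each $\eta$ there is a convex $C^1$ function $\mathsf p_\eta$ on the cone $\{(m,S,\Theta)\in\R\times\so^2:m>|S|+|\Theta|\}$ with the following property. If $S,\Theta\colon[0,1]\to\so$ are measurable and $m_0:=m-\sup|S|-\sup|\Theta|>0$, then
\[
 P_\delta(\tilde q)\to\int_0^1\mathsf p_\eta\bigl(m,S(t),\Theta(t)\bigr)dt .
\]
\end{lemma}

\begin{proof}
1) We first replace $H_\sigma$ by an operator of finite range. Given $\beta\in(0,1)$, choose a real odd $\psi\in C_c(\R)$ whose Fourier transform satisfies
\[
 |\hat\psi|\le1,\qquad|\hat\psi(\xi)+i\sgn\xi|\le\beta\quad\text{for }\beta\le|\xi|\le1/\beta .
\]
Such a function is obtained by cutting off an odd Schwartz function whose transform is bounded by $1-\beta/2$ and equals $-i(1-\beta/2)\sgn\xi$ on this range. Let $H'$ be periodic convolution with $\delta^{-2}\psi(\cdot/\delta^2)$, which has multiplier $\hat\psi(k\delta^2)$. Let $q'$ be $\tilde q$ with $H'$ in place of $H_\sigma$. Both forms lie between $m_0\|u\|_2^2$ and $2m\|u\|_2^2$.

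Let $\bbE$ refer to either $\pi_\delta^{\tilde q}$ or $\pi_\delta^{q'}$. These measures are symmetric, so \eqref{e:var} gives $\bbE|\hat u(k)|^2\le2d\delta^4/m_0$. Thus, for small $\delta$, the frequencies $|k|<\beta\delta^{-2}$ contribute at most $C\beta\delta^2$ to $\bbE\|u\|_2^2$. By Lemma~\ref{l:confined}(ii) and $\|u\|_\infty<\delta$,
\[
 \sum_k4\sin^2(\pi ks)\,\bbE|\hat u(k)|^2=\bbE\|u(\cdot+s\bmod1)-u\|_2^2\le Cs\qquad(0<s\le\delta^2).
\]
Averaging over $0<s<\beta\delta^2$ shows that the frequencies $|k|>\beta^{-1}\delta^{-2}$ also contribute at most $C\beta\delta^2$. On the remaining frequencies the two multipliers eventually differ by at most $\beta$. Hence $\bbE\|(H_\sigma-H')u\|_2^2\le C\beta\delta^2$, and so $\bbE|\tilde q-q'|\le C\sqrt\beta\,\delta^2$. Jensen's inequality, applied under each of the two measures, gives
\begin{equation}\label{e:trunc}
 \limsup_{\delta\to0}|P_\delta(\tilde q)-P_\delta(q')|\le C(m,m_0,d)\sqrt\beta .
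\end{equation}

2) We next find the limit of $P_\delta(q')$. Let $L=\delta^{-2}$ and $w(s)=\delta^{-1}u(\delta^2s)$, which is a Brownian motion on $[0,L]$ under $\mu_0$. Choose $r\ge1$ with $\operatorname{supp}\psi\subset[-r,r]$. On $T_\delta$ we have $|w|<1$ and $\delta^{-4}q'(u)=\int_r^{L-r}\phi_s\,ds+O(1)$, where
\[
 \phi_s=m|w(s)|^2+S(s/L)w(s)\cdot(\psi*w)(s)+\Theta(s/L)w(s)\cdot w(s+\eta).
\]
The quantity $\phi_s$ is uniformly bounded and depends only on the restriction of $w$ to $[s-r,s+r]$. For constant $S$ and $\Theta$, and any $L\ge2r$, define
\[
 \Xi(L)=\int_{|x|<1}\varphi(x)\,\bbE_x\Bigl[\varphi(w(L))\,e^{-\frac12\int_r^{L-r}\phi_s\,ds};\ \sup_{[0,L]}|w|<1\Bigr]dx,
\]
where $\bbE_x$ refers to Brownian motion started at $x$. In $\Xi(L+1+L')$ we may discard $\phi_s$ for $L-r\le s\le L+1+r$ at the cost of a bounded factor. By the Markov property, the interval $[L,L+1]$ then contributes only the kernel $k(w(L),w(L+1))$. So (F5) gives
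\[
 \log\Xi(L+1+L')=\log\Xi(L)+\log\Xi(L')+O(1)
\]
uniformly in $L$ and $L'$. Since $\log\Xi$ is locally bounded, $L^{-1}\log\Xi(L)$ has a finite limit $\mathsf p'(m,S,\Theta)$.

If $S$ and $\Theta$ are step functions, we make the same cut at each jump and at both ends of $[0,L]$. At the ends we use $k(0,y)\asymp\varphi(y)$ and $\int k(x,y)\,dy\asymp\varphi(x)$. The result is
\begin{equation}\label{e:step}
 P_\delta(q')\to\int_0^1\mathsf p'\bigl(m,S(t),\Theta(t)\bigr)dt .
\end{equation}
Because $|w|<1$, the quantity $P_\delta(q')$ is Lipschitz in $(S,\Theta)\in L^1$, uniformly in $\delta$. In particular $\mathsf p'$ is Lipschitz in $(S,\Theta)$, and \eqref{e:step} extends to bounded measurable $S$ and $\Theta$.

3) Applied to constant $S$ and $\Theta$, \eqref{e:trunc} shows that $\mathsf p'$ converges as $\beta\to0$, uniformly on $\{|S|+|\Theta|\le m-m_0\}$ for fixed $m$ and $m_0$. Call the limit $\mathsf p_\eta$. The asserted convergence follows from \eqref{e:trunc} and \eqref{e:step}. By \eqref{e:deriv}, $\mathsf p_\eta$ is a pointwise limit of convex functions with locally uniformly bounded Hessians, so it is convex and $C^1$.
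\end{proof}

\begin{lemma}\label{l:alpha}
For each $m>0$ there is a continuous map $\alpha_m\colon\{S\in\so:|S|<m\}\to\so$ such that, for $q=q_{m,S}$ as in \eqref{e:q},
\[
 a^{\pi_\delta^q}\rightharpoonup\alpha_m(S(\cdot)).
\]
Moreover $P_\delta(q)\to\cP$, and $\delta^{-2}q\to\kappa$ in probability under $\pi_\delta^q$, for constants $\cP\le-\lambda$ and $\kappa\in(0,2m]$ depending on $m$ and $S$.
\end{lemma}

\begin{proof}
The bound on second derivatives in \eqref{e:deriv} allows us to differentiate the limit in Lemma~\ref{l:pressure} along lines in $(m,S,\Theta)$. Differentiating along $(1+t)q$ shows that $\delta^{-2}\bbE q$ has a limit $\kappa\le2m$. It is positive by Lemma~\ref{l:confined}(iii), and $\Var(\delta^{-2}q)=O(\delta^2)$. The bound on $\cP$ follows from $q\ge0$ and (F1).

Differentiating in $\Theta$ at $\Theta=0$ gives
\[
 \bbE_{\pi_\delta^q}F_{\Theta,\eta\delta^2}\to-\int_0^1\Theta(t):\alpha_{m,\eta}(S(t))\,dt,\qquad
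 \alpha_{m,\eta}(S)=\frac2\eta\nabla_\Theta\mathsf p_\eta(m,S,0).
\]
Take $S$ constant and $\Theta=\chi\Theta_0$, where $\Theta_0\in\so$, $\chi\in C_c^1(0,1)$ and $\int\chi=1$. Lemma~\ref{l:confined}(iv) then gives $|\alpha_{m,\eta}-\alpha_{m,\eta'}|\le C(\sqrt\eta+\sqrt{\eta'})$, uniformly in $|S|<m$. So the continuous maps $\alpha_{m,\eta}$ converge uniformly to some $\alpha_m$ as $\eta\to0$. For general $S$, the same lemma now gives $\bbE_{\pi_\delta^q}Q_\Theta\to-\int\Theta:\alpha_m(S)\,dt$ for all antisymmetric $\Theta\in C_c^1(0,1)$. Since $a^{\pi_\delta^q}$ is bounded in $L^2$, weak convergence follows.
\end{proof}

An orthogonal change of coordinates $O$ leaves $\cP$ and $\kappa$ unchanged and gives $\alpha_m(OSO^T)=O\alpha_m(S)O^T$. Reflection of a coordinate $x_k$ with $k\ge3$ fixes $\cJ$, while reflection of $x_2$ reverses it. Hence, for $0<s<m$,
\begin{equation}\label{e:sym}
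 \alpha_m(\pm s\cJ)=\mp\tau(m,s)\,\cJ\quad\text{for some }\tau(m,s)\in\R,
\end{equation}
and the constants $\cP,\kappa$ are the same for $S=s\cJ$ and $S=-s\cJ$.

\subsection{Large Weights}\label{ss:large}

For large $m$ the tube has little influence and the area can be computed. The matrix function $\arctan$ is a homeomorphism from $\{\Sigma\in\so:|\Sigma|<1\}$ onto $\so$, with inverse $\tan$. Indeed, it acts on the eigenvalues by $is\mapsto i\operatorname{artanh}s$.

\begin{lemma}\label{l:large}
For each $s_0<1$ there is $C$ such that, for all $m\ge1$ and all $\Sigma\in\so$ with $|\Sigma|\le s_0$,
\[
 \Bigl|\alpha_m(m\Sigma)+\frac1{2\pi}\arctan\Sigma\Bigr|\le Cm^{-1/4}.
\]
\end{lemma}

\begin{proof}
Take $\sigma=\sgn$, $q=q_{m,m\Sigma}$ and $m_0=(1-s_0)m$. Write $\gamma=\gamma_\delta^q$, $h=\eta\delta^2$ and $F=F_{\chi\Theta_0,h}$, with $\chi$ as above and $|\Theta_0|\le1$. Constants in this proof depend only on $d$, $s_0$ and $\chi$.

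The covariance of $\gamma$ is at most that of $\mu_0$. So by (F1),
\[
 \Ent(\pi_\delta^q|\gamma)=-\log\gamma(T_\delta)\le-\log\mu_0(T_\delta)\le C\delta^{-2}.
\]
The coupling in (F3) therefore satisfies $\bbE\|u-u'\|_E^2\le C\delta^{-2}$ and $\bbE\|u-u'\|_2^2\le C\delta^2/m$. Also
\[
 \bbE_\gamma\|u\|_2^2\le d\sum_{j\ge1}\bigl(\pi^2(j-\tfrac12)^2+m_0\delta^{-4}\bigr)^{-1}\le C\delta^2m^{-1/2}.
\]
Now \eqref{e:lip} and the Cauchy-Schwarz inequality give
\begin{equation}\label{e:gausscomp}
 |\bbE_{\pi_\delta^q}F-\bbE_\gamma F|\le Cm^{-1/4}.
\end{equation}

It remains to compute $\bbE_\gamma F$. It equals $\sum_jF(v_j)$, where $(v_j)$ is any basis of $E$ that is orthonormal for the form $\|\dot v\|_2^2+\delta^{-4}q(v)$. Both $E$ and the space of periodic $H^1$ functions contain $H_0^1$ with codimension $d$. Each unit vector of the form has $|F(v)|\le C\delta^4/(m_0h)$. So passing from $E$ to the periodic space changes the sum by $o(1)$ as $\delta\to0$. The periodic Gaussian process has covariance
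\[
 \bbE\,u(t)u(t')^T=\sum_k\bigl((2\pi k)^2+m\delta^{-4}(\mathrm{Id}+i\sgn(k)\Sigma)\bigr)^{-1}e^{2\pi ik(t-t')}.
\]
Put $c_\pm(\xi)=(\xi^2+m(\mathrm{Id}\pm i\Sigma))^{-1}$, so that $c_-=c_+^T$. Pairing $k$ with $-k$ gives a Riemann sum in $\xi=2\pi k\delta^2$, and
\[
 \lim_{\delta\to0}\bbE_\gamma F=\frac i{2\pi}\int_0^\infty\frac{\sin\eta\xi}\eta\;\Theta_0:\bigl(c_+(\xi)-c_-(\xi)\bigr)d\xi .
\]
Since $c_+-c_-=O(\xi^{-4})$ at infinity, this converges as $\eta\to0$ to
\[
 \frac i{4\pi}\,\Theta_0:\bigl(\log(\mathrm{Id}-i\Sigma)-\log(\mathrm{Id}+i\Sigma)\bigr)=\frac1{2\pi}\,\Theta_0:\arctan\Sigma .
\]
The same iterated limit of $\bbE_{\pi_\delta^q}F$ is $-\Theta_0:\alpha_m(m\Sigma)$. The lemma follows from \eqref{e:gausscomp}.
\end{proof}

\subsection{Small Weights}\label{ss:small}

For small $m$ the measure $\pi_\delta^q$ is far from Gaussian. We detect its area by passing to a rotating frame, which preserves the tube and shifts the frequencies.

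\begin{lemma}\label{l:small}
For every $m>0$ we have $\tau(m,s)>0$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
Take $\sigma=\sgn$ and put $\zeta=u_1+iu_2$. Then
\[
 q_s(u):=q_{m,s\cJ}(u)=m\|u\|_2^2-s\sum_k\sgn(k)|\hat\zeta(k)|^2 .
\]
Let $\bbE_s$ refer to $\pi_\delta^{q_s}$, where $0\le s\le m/2$. For $0<\vartheta\le\frac12$ and small $\delta$ put
\[
 n=\lfloor\vartheta\delta^{-2}\rfloor,\qquad Y=\Bigl(\sum_{k=-n}^0|\hat\zeta(k)|^2\Bigr)^{1/2}.
\]
Constants in this proof depend only on $m$ and $d$.

1) Let $\theta=2\pi n$ and $(\mathcal Ru)(t)=e^{\theta t\cJ}u(t)$. The map $\mathcal R$ preserves $T_\delta$. Under $\mu_0$, the process $v=\mathcal R^{-1}u$ solves $dv=-\theta\cJ v\,dt+dW$ for a Brownian motion $W$. Changing variables in the normalising constant of $\pi_\delta^{q_s}$ and using Girsanov's theorem, we get
\[
 \bbE_s\exp\Bigl(\frac{q_s(u)-q_s(\mathcal Ru)}{2\delta^4}-\theta Q_\cJ(u)-\frac{\theta^2}2\|\cJ u\|_2^2\Bigr)=1 .
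\]
Here $q_s(u)-q_s(\mathcal Ru)=s\sum_k(\sgn(k+n)-\sgn k)|\hat\zeta(k)|^2\ge sY^2$. Jensen's inequality yields
\begin{equation}\label{e:rot}
 \bbE_sQ_\cJ\ge\frac{s\,\bbE_sY^2}{4\pi\vartheta\delta^2}-\pi\vartheta .
\end{equation}

2) We bound $\bbE_0Y^2$ from below. Changing the sign of a coordinate $u_j$ after its first zero following time $t$ preserves both $\mu_0$ and $|u(\cdot)|$, and hence preserves $\pi_\delta^{q_0}$. It follows that, for $t<t'$,
\[
 \bbE_0u_j(t)u_j(t')=\bbE_0\bigl[u_j(t)u_j(t');\ u_j\ne0\text{ on }[t,t']\bigr]\ge0 .
\]
By Lemma~\ref{l:confined}(ii) and (iii), there is $c\in(0,1)$ such that
\[
 \int_0^{1-h}\bbE_0u_1(t)u_1(t+h)\,dt\ge c\delta^2\qquad\text{for }0<h\le c\delta^2 .
\]
The Fej\'er kernel $K_n(t)=\sum_{|k|\le n}(1-|k|/n)e^{2\pi ikt}$ is non-negative. It is at least $4n/\pi^2$ for $|t|\le1/(2n)$, and so for $|t|\le\delta^2$. Reflection of $u_2$ gives $\bbE_0|\hat\zeta(k)|^2=\bbE_0|\hat\zeta(-k)|^2$. Therefore
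\[
 \bbE_0Y^2\ge\frac12\iint K_n(t-t')\sum_{j=1,2}\bbE_0u_j(t)u_j(t')\,dt\,dt'\ge c_1\vartheta\delta^2
\]
for some $c_1>0$ and all small $\delta$.

3) The function $Y$ is $1$-Lipschitz for $\|\cdot\|_2$. By \eqref{e:var},
\[
 \Bigl|\frac d{ds}\bbE_sY\Bigr|=\frac{|\Cov_s(Y,\langle\cJ u,H_\sigma u\rangle)|}{2\delta^4}\le\frac{2\delta}m,
 \qquad\bbE_0Y\ge\sqrt{c_1\vartheta}\,\delta-\frac{\delta^2}{\sqrt m}.
\]
Hence $\bbE_sY\ge(\sqrt{c_1\vartheta}-2s/m-o(1))\delta$. Now choose $\vartheta=s^{3/2}$. If $s$ is small, then $\bbE_sY^2\ge c_1\vartheta\delta^2/4$ for all small $\delta$, and \eqref{e:rot} gives
\[
 2\tau(m,s)=\lim_{\delta\to0}\bbE_sQ_\cJ\ge\frac{c_1s}{16\pi}-\pi s^{3/2}.
\]
The right side is positive for small $s$.
\end{proof}

\subsection{From Weights to Norms}\label{ss:ensembles}

\begin{lemma}\label{l:ensembles}
Let $q=q_{m,S}$, $\cP$ and $\kappa$ be as in Lemma~\ref{l:alpha}, and put $\kappa'=-2(\cP+\kappa)$. Let $N$ be one of the equivalent norms
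\begin{equation}\label{e:norms}
 \max\Bigl\{\|u\|_\infty,\sqrt{q(u)/\kappa}\Bigr\}
 \qquad\text{or, if $\kappa'>0$,}\qquad
 \Bigl(\frac{\kappa'\|u\|_\infty^2+q(u)}{\kappa'+\kappa}\Bigr)^{1/2}.
\end{equation}
Then $a_\delta\rightharpoonup\alpha_m(S(\cdot))$.
\end{lemma}

\begin{proof}
For $x,y>0$ define
\begin{gather*}
 D_\delta(x,y)=\{\|u\|_\infty<x\delta,\ q(u)<\kappa y^2\delta^2\},\qquad
 \Lambda_\delta(x,y)=\delta^2\log\mu_0(D_\delta(x,y)),\\
 U(x,y)=\cP x^{-2}+\tfrac12\kappa y^2x^{-4}.
\end{gather*}
Since $\sqrt q$ is a norm and $\mu_0$ is log-concave, $\Lambda_\delta$ is concave. On $T_{x\delta}$ we have the identity
\[
 d\mu_0=\exp\Bigl(\frac{P_{x\delta}(q)}{(x\delta)^2}+\frac q{2(x\delta)^4}\Bigr)d\pi_{x\delta}^q .
\]
It implies, uniformly over Borel sets $A\subset D_\delta(x,y)$,
\begin{equation}\label{e:upper}
 \mu_0(A)\le\exp\bigl(\delta^{-2}(U(x,y)+o(1))\bigr)\,\pi_{x\delta}^q(A).
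\end{equation}
Under $\pi_{x\delta}^q$ we have $q/(x\delta)^2\to\kappa$ in probability. For $x<1$ the same identity therefore gives $\liminf\Lambda_\delta(1,1)\ge U(x,x)$. Letting $x\uparrow1$ and using \eqref{e:upper}, we obtain $\Lambda_\delta(1,1)\to U(1,1)$. For both norms $D_\delta(1,1)\subset B^\delta(0)$, so
\begin{equation}\label{e:lower}
 \liminf\delta^2\log p_\delta\ge U(1,1).
\end{equation}

We claim that
\begin{equation}\label{e:corner}
 \rho_\delta(D_\delta(x,x))\to1\qquad\text{for every }x>1 .
\end{equation}
For the first norm this is immediate. For the second, note that $\nabla U(1,1)=(\kappa',\kappa)$. Apply concavity of $\Lambda_\delta$ on the segment from $(1,1)$ to $(x',y')$, bound its value at an intermediate point by \eqref{e:upper}, and let that point tend to $(1,1)$. This gives
\[
 \limsup\Lambda_\delta(x',y')\le U(1,1)+l(x',y'),\qquad l(x',y')=\kappa'(x'-1)+\kappa(y'-1).
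\]
By the Cauchy-Schwarz inequality, $l$ is strictly negative on the compact set
\[
 \{x',y'\ge0:\ \kappa'x'^2+\kappa y'^2\le\kappa'+\kappa,\ \max(x',y')\ge x\}.
\]
This set is therefore covered by finitely many rectangles $[0,x_j)\times[0,y_j)$ with $l(x_j,y_j)<0$. The sets $D_\delta(x_j,y_j)$ cover $B^\delta(0)\setminus D_\delta(x,x)$, and \eqref{e:corner} follows from \eqref{e:lower}.

Finally fix an antisymmetric $\Theta\in C_c^1(0,1)$ and $\eta\in(0,1]$, and let $F=F_{\Theta,\eta\delta^2}$. By \eqref{e:lip} and (F4), for $1<x<2$,
\[
 \pi_{x\delta}^q\bigl(|F-\bbE_{\pi_{x\delta}^q}F|>\eta\bigr)\le2e^{-c\eta^2/\delta^2},
\]
where $c>0$ depends only on $\Theta$. Choose $x$ so that $U(x,x)-U(1,1)<c\eta^2$. By \eqref{e:upper}, \eqref{e:lower} and \eqref{e:corner}, the probability of the same event under $\rho_\delta$ tends to zero. Since $|F|\le C/\eta$ under both measures,
\[
 \limsup|\bbE_{\rho_\delta}F-\bbE_{\pi_{x\delta}^q}F|\le\eta .
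\]
Both measures are $(\delta,K)$-confined with $K$ independent of $x$ and $\eta$. So Lemmas~\ref{l:confined}(iv) and~\ref{l:alpha} give
\[
 \limsup\Bigl|\bbE_{\rho_\delta}Q_\Theta+\int_0^1\Theta:\alpha_m(S)\,dt\Bigr|\le C\sqrt\eta .
\]
Let $\eta\to0$, and recall that $a_\delta$ is bounded in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:norms}]
(i) Let $R=\sup|a|$. By Lemma~\ref{l:large} we can fix $m$ so large that the continuous map $\Upsilon(A)=\alpha_m(-m\tan(2\pi A))$ satisfies $|\Upsilon(A)-A|\le1$ on the ball $\{A\in\so:|A|\le R+1\}$. If $|A_0|\le R$, the map $A\mapsto A_0+A-\Upsilon(A)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, which solves $\Upsilon(A)=A_0$.

A continuous map between compact metric spaces has a Borel right inverse on its image. Hence there is a measurable $S$ with
\[
 \alpha_m(S(t))=a(t),\qquad\sup|S|\le m\tanh(2\pi(R+1))<m .
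\]
Take $\sigma=\sgn$ and the first norm in \eqref{e:norms}. Every null sequence is admissible, so $\cA(N)=\{a\}$.

(ii) Define
\[
 \sigma^*(k)=(-1)^j\sgn k\quad\text{for }j!\le|k|<(j+1)!,\qquad\delta_j^{-2}=j!\sqrt j\qquad(j\ge1),
\]
and $\sigma^*(0)=0$. The sequence $(\delta_{2j})$ is admissible for $\sigma^*$, and $(\delta_{2j+1})$ is admissible for $-\sigma^*$. The form \eqref{e:q} is unchanged if both $\sigma$ and $S$ change sign. Take $\sigma=\sigma^*$ and $S=-s\cJ$. Since $\cP$ and $\kappa$ agree for $\pm s\cJ$, Lemma~\ref{l:ensembles} applies to the same norm along both sequences. By \eqref{e:sym}, $\cA(N)$ contains $\pm\tau(m,s)\cJ$. By Lemma~\ref{l:large}, $\tau(m,ms_0)\to\frac1{2\pi}\operatorname{artanh}s_0$ as $m\to\infty$, and this is arbitrarily large for $s_0$ close to $1$.

(iii) If $m\le\lambda/4$, then $\kappa'\ge2\lambda-4m\ge\lambda$. The second norm in \eqref{e:norms} is then a constant multiple of $(\|u\|_\infty^2+q(u)/\kappa')^{1/2}$, which lies between $\|u\|_\infty$ and $(1+2m/\lambda)^{1/2}\|u\|_\infty$. Choose $m$ so small that this factor is at most $1+\eps$. By Lemma~\ref{l:small}, choose $s$ with $\tau=\tau(m,s)>0$, and take $S=-s\cJ$. The choice $\sigma=\sgn$ gives $N_1$, and the choice $\sigma=\sigma^*$ gives $N_2$.
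\end{proof}

\section{Applications to Conditioned Diffusions}\label{s:appl}

We now combine Theorem~\ref{t:norms} with Corollary~\ref{c:MAP}. The first two subsections use the functional
\[
 V(z)=\int_0^1\omega_{21}(z(t))\,dt,\qquad\text{for which}\quad I_{\tau\cJ}=I_0+\tau V .
\]

\subsection{Independence of the Norm}

\begin{theorem}\label{t:dichotomy}
Under Assumption~\ref{a:main} the following are equivalent.
\begin{itemize}
\item[(a)] The curl of $f$ is constant.
\item[(b)] All equivalent norms give the same set of MAP estimators.
\item[(c)] Every equivalent norm admits a weak MAP estimator.
\item[(d)] Every equivalent norm admits an Onsager-Machlup functional.
\end{itemize}
If (a) fails, then (c) and (d) fail for one and the same norm, and there are also two equivalent norms whose sets of MAP estimators are non-empty and disjoint.
\end{theorem}

\begin{proof}
If (a) holds, then $I_a-I_0$ is constant on $E$ for every $a$. Corollary~\ref{c:MAP} gives (b), (c) and (d).

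If (a) fails, relabel the coordinates so that $\omega_{21}$ is not constant. Paths that move quickly to a given point and stay there show that $V(z_+)>V(z_-)$ for some $z_\pm\in E$. Suppose that $z$ minimises both $I_0+\tau V$ and $I_0-\tau V$. Comparing $z$ with $z_-$ in the first functional and with $z_+$ in the second, and adding, we get
\[
 2\min I_0\le I_0(z_+)+I_0(z_-)-\tau\bigl(V(z_+)-V(z_-)\bigr).
\]
This is false for large $\tau$. So for large $\tau$ the two functionals have no common minimiser, and their difference is not constant. The norm of Theorem~\ref{t:norms}(ii) then violates both (c) and (d). The two norms given by Theorem~\ref{t:norms}(i) for $a=\pm\tau\cJ$ have non-empty disjoint sets of MAP estimators, so (b) fails as well.
\end{proof}

\subsection{Small Perturbations of the Supremum Norm}

\begin{theorem}\label{t:small}
Suppose, in addition to Assumption~\ref{a:main}, that $\Phi$ is G\^ateaux differentiable on $E$ and that $\nabla\omega_{ij}(0)\ne0$ for some $i,j$. Then for every $\eps>0$ there are norms $N_1,N_2$ between $\|\cdot\|_\infty$ and $(1+\eps)\|\cdot\|_\infty$ with the following properties.
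\begin{itemize}
\item[(i)] MAP estimators for $N_1$ exist, and none of them is a MAP estimator for $\|\cdot\|_\infty$.
\item[(ii)] For $N_2$ there is no MAP estimator, no weak MAP estimator and no Onsager-Machlup functional.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\nabla\omega_{21}(0)\ne0$. Take the norms of Theorem~\ref{t:norms}(iii). By Corollary~\ref{c:MAP} it suffices to show that no two of $I_0$, $I_0+\tau V$ and $I_0-\tau V$ have a common minimiser. Such a minimiser $z$ would be a critical point of $V$, so that $\nabla\omega_{21}(z(t))=0$ for all $t$. This fails at $t=0$.
\end{proof}

The theorem applies to $d=2$, $f(x)=(0,\cos x_1)$ and $\Phi=0$. In this example the function $\Psi$ in \eqref{e:density} is
\[
 \Psi(u)=-\int_0^1\cos u_1\,du_2+\frac12\int_0^1\cos^2u_1\,dt .
\]
It has exponential moments of all orders and is smooth in the sense of Malliavin. These two properties therefore cannot replace continuity in the existence theorems of \cite{DLSV,Lam}.

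\begin{remark}
A small change of norm can destroy the limit, but it changes the functionals $I_a$ only slightly. If $\|\cdot\|_\infty\le N\le(1+\eps)\|\cdot\|_\infty$ with $\eps\le1$, then $\|a\|_2^2\le6\lambda\eps$ for every $a\in\cA(N)$. Indeed, for continuous antisymmetric $\Theta$ the solution of $dw=\delta^{-2}\Theta w\,dt+dW$ is a Brownian motion seen in a rotating frame, so
\[
 \int_{T_\delta}\exp\bigl(\delta^{-2}Q_\Theta-\tfrac12\delta^{-4}\|\Theta w\|_2^2\bigr)d\mu_0=\mu_0(T_\delta).
\]
Since $T_{\delta/(1+\eps)}\subset B^\delta(0)\subset T_\delta$, Jensen's inequality and (F1) give $-\int\Theta:a\,dt\le\frac12\|\Theta\|_2^2+3\lambda\eps$. Now let $\Theta\to-a$ in $L^2$.
\end{remark}

\subsection{Smoothing with a Prescribed MAP Estimator}

Let $d=4$. Let $F\in C^4(\R^4)$ have bounded derivatives of orders two to four, let $\eps\ne0$ be arbitrary, and put
\begin{equation}\label{e:drift}
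 f(x)=\nabla F(x)+\eps\begin{pmatrix}
 \log\cosh x_2+\tanh x_3\\
 \log\cosh x_3+\tanh x_4\\
 \log\cosh x_4-\tanh x_1\\
 \log\cosh x_1-\tanh x_2\end{pmatrix}.
\end{equation}
As in \cite[Section 6.3]{DLSV}, we condition on observations $y_j$ of $u(t_j)$ at times $0<t_1<\dots<t_n<1$, with independent Gaussian errors of variance $\varsigma^2$ in each coordinate. Thus
\[
 \Phi(u)=\frac1{2\varsigma^2}\sum_{j=1}^n|y_j-u(t_j)|^2 .
\]
The case $n=0$ is the unconditioned diffusion. By the Euler-Lagrange equation, a minimiser of any $I_a$ is $H^2$ between the observation times and satisfies
\begin{equation}\label{e:bc}
 \dot z(t_j+)-\dot z(t_j-)=\varsigma^{-2}\bigl(z(t_j)-y_j\bigr)\quad(1\le j\le n),\qquad\dot z(1)=f(z(1)).
\end{equation}
So \eqref{e:bc} holds for every MAP estimator in every equivalent norm. For piecewise $C^2$ paths there is no other restriction.

\begin{theorem}\label{t:every}
Let $f$ and $\Phi$ be as above. Let $z\in X$ be $C^2$ on each of the closed intervals into which $t_1,\dots,t_n$ divide $[0,1]$, and suppose that $z$ satisfies \eqref{e:bc}. Then there is an equivalent norm for which $z$ is the unique MAP estimator. The set of such paths is dense in $X$.
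\end{theorem}

\begin{proof}
Put $r=\dot z-f(z)$, which is bounded and piecewise $C^1$. By convexity of the square and Taylor's theorem, for every $v\in E$,
\[
 I_0(z+v)-I_0(z)\ge\sum_j\frac{(z(t_j)-y_j)\cdot v(t_j)}{\varsigma^2}
 +\bigl\langle r,\dot v-Df(z)v\bigr\rangle+\tfrac12\bigl\langle\nabla\dv f(z),v\bigr\rangle-C\|v\|_2^2 .
\]
Integrate $\langle r,\dot v\rangle$ by parts. The point terms cancel by \eqref{e:bc}, so there is a bounded function $b$ with
\begin{equation}\label{e:linear}
 I_0(z+v)-I_0(z)\ge\langle b,v\rangle-C\|v\|_2^2\qquad(v\in E).
\end{equation}

Let $g(x)=(\tanh x_1,\dots,\tanh x_4)$. The curl of \eqref{e:drift} is given by
\begin{gather*}
 (\omega_{41},\omega_{12},\omega_{23},\omega_{34})=\eps\,(g_1,g_2,g_3,g_4),\\
 \omega_{13}=\eps(2-g_1^2-g_3^2),\qquad\omega_{24}=\eps(2-g_2^2-g_4^2).
\end{gather*}
Up to additive constants, the span of the $\omega_{ij}$ therefore contains $g_1,\dots,g_4$ and $|g|^2$. So for each $M>0$ there is a bounded measurable $a\colon[0,1]\to\mathfrak{so}(4)$ such that
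\[
 a(t):\bigl(Df(x)-Df(z(t))\bigr)=M|g(x)-g(z(t))|^2-\sum_{i=1}^4b_i(t)\cosh^2(z_i(t))\bigl(g_i(x)-g_i(z(t))\bigr)
\]
for all $t$ and $x$. At $x=z(t)+v(t)$ the last sum equals $b(t)\cdot v(t)+O(|v(t)|^2)$. Together with \eqref{e:linear} this gives
\begin{equation}\label{e:well}
 I_a(z+v)-I_a(z)\ge M\|g(z+v)-g(z)\|_2^2-C'\|v\|_2^2,
\end{equation}
with $C'$ independent of $M$.

Suppose that $z+v$ minimises $I_a$. Since $g$ is bounded and the term containing $M$ is non-negative, $I_0(z+v)\le I_0(z)+C''$ with $C''$ independent of $M$. By \eqref{e:coercive}, $\|z+v\|_\infty$ is bounded independently of $M$. Hence $|g(z+v)-g(z)|\ge c|v|$ pointwise, with $c>0$ independent of $M$. If $Mc^2>C'$, then \eqref{e:well} forces $v=0$. Thus $z$ is the unique minimiser of $I_a$, and by Corollary~\ref{c:MAP} it is the unique MAP estimator for the norm of Theorem~\ref{t:norms}(i).

For density, start from any smooth path in $X$. Modify it on short intervals to the left of $t_1,\dots,t_n$ and $1$, keeping its values at these times and adjusting the left derivatives so that \eqref{e:bc} holds. The modification can be made uniformly as small as we wish.
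\end{proof}

\end{document}
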